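\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{convention}{Convention}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\xg}{x_{\mathrm{g}}}
\newcommand{\Rg}{R_{\mathrm{g}}}
\newcommand{\VT}{V_{\mathrm{T}}}
\newcommand{\Ts}{T_{\mathrm{s}}}

\begin{document}

\title{Consensus With Intermittent Communication and Metric Temporal Logic Specifications: A Short Proof of a Corrected Synthesis Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Xu, Zegers, Wu, Dixon and Topcu on multi-agent systems in which a mobile \textit{leader} carries state information to \textit{followers}. If every optimization in their synthesis algorithm is feasible and the error tolerance is small enough, then the algorithm terminates, its \textit{metric temporal logic} (MTL) specification is weakly satisfied, and the followers reach consensus. We make explicit two conventions on which the original proof relies: the disturbance ceases once a follower reaches the feedback region, and the specification enforces the maximum dwell time, which requires shortening a printed time window by one sample. The theorem is false if either convention is dropped. The proof consists of one integral estimate and one scalar contraction. It closes a gap in the original argument and removes a factor of two from the hypothesis on the feedback region. With that factor restored, we also prove termination and weak satisfaction without the first convention.
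\end{abstract}

\section{Introduction}

Agents in a multi-agent system (MAS) that lack absolute position sensors must navigate by dead reckoning, and their errors grow until state information arrives. \textit{Dwell-time conditions} specify how the intervals with and without such information must be arranged. The results in \cite{Chen} provide such conditions for one agent that repeatedly returns to a feedback region. In \cite{Zegers}, a mobile \textit{leader} brings the information to a set of \textit{followers} instead.

Xu, Zegers, Wu, Dixon and Topcu \cite{Xu} express maximum and minimum dwell-time conditions in \textit{metric temporal logic} (MTL) and compute the leader's inputs by repeated optimization. Their main result \cite[Theorem 4]{Xu} asserts termination, weak satisfaction of the specification and asymptotic consensus. Its proof rests on three earlier theorems, which use two Lyapunov functions, the comparison lemma and Filippov solutions. The sequel \cite{Xu2} also uses Lyapunov functions. It treats a different controller and obtains approximate consensus under an additional bound on the parameters. We know of no other proof of the result in \cite{Xu}.

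We observe that the MTL formula makes the leader wait \textit{one full sampling period longer} than the minimum dwell time. Because of this extra period, the amount by which a follower's distance to the goal exceeds the error tolerance shrinks by a fixed factor at each service. Together with variation of constants, this observation replaces the three earlier theorems. It also supplies a missing step. The analysis in \cite{Xu} shows only that the distance decreases strictly, which does not imply arrival in the feedback region (Example \ref{ex_slack}).

The model, the algorithm and the dwell times are those of \cite{Xu}. So are the error bound and the range argument of Lemma \ref{lem_service} and the triangle inequality that starts Lemma \ref{lem_entry}, all of which we prove directly. The prefix property of weak satisfaction is from \cite{Eisner}. Our contributions are the contraction (\ref{contraction}) and the results in Section \ref{sec_examples}.

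Read literally, \cite[Theorem 4]{Xu} is false, as its proof uses two facts that the printed definitions do not supply. The first is that the disturbance has no effect once the feedback region is reached. The second is that the specification enforces the maximum dwell time. We state them as Conventions \ref{conv_feedback} and \ref{conv_window} and prove all conclusions of the theorem under them in Sections \ref{sec_analysis} and \ref{sec_synthesis}. Section \ref{sec_examples}, which the proof does not use, shows that neither convention can be dropped and that the first is needed only for consensus.

\section{Background and Problem Formulation}

\subsection{Agent Dynamics}

The leader has index $0$ and the followers have indices $i\in F\triangleq\{1,\dots,Q\}$. Their states and positions satisfy
\begin{equation}
\begin{aligned}
\dot x_0&=A_0x_0+B_0u_0, & y_0&=C_0x_0,\\
\dot x_i&=Ax_i+Bu_i+d_i, & y_i&=Cx_i,
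\end{aligned}
\label{dynamics}
\end{equation}
where $B$ has full row rank and $\norm{d_i(t)}\le\bar d_i$ for a known $\bar d_i>0$. Vector norms are Euclidean. We write $a>0$ and $c$ for the largest singular values of $A$ and $C$.

\subsection{Sensing and Communication}

Let $\xg$ be the goal state. The \textit{feedback region} is the closed ball of radius $\Rg>0$ about $C\xg$, and it supplies state information to the followers in it. Let $\tau_i\in[0,\infty]$ be the first time at which $y_i$ lies in this ball.

The leader communicates only at the sampling instants $t[j]\triangleq j\Ts$, $j=0,1,\dots$, where $\Ts>0$. It \textit{services} follower $i$ when that follower's channel is on and $\norm{y_i-y_0}\le R$.

\subsection{State Observer and Error Dynamics}
\label{sec_observer}

The leader and follower $i$ share an estimate $\hat x_i$, which is set to $x_i$ at time $0$ and at each service. The observer and the follower's controller are
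\begin{equation}
\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+Bu_i,\\
u_i&=-B^+A\hat x_i+k_iB^+(\xg-\hat x_i),
\end{aligned}
\label{observer}
\end{equation}
where $k_i>0$ and $B^+$ is the pseudo-inverse. Let $e_i\triangleq\hat x_i-x_i$. As $BB^+=I$, between services we have
\begin{align}
\dot{\hat x}_i&=-k_i(\hat x_i-\xg), \label{flow}\\
\dot e_i&=Ae_i-d_i\qquad(t<\tau_i). \label{error}
\end{align}

Fix $\eta\in[0,R)$. Let $\pi_i$ be the proposition $\norm{y_0-C\hat x_i}\le\eta$, evaluated at each sampling instant before any reset. An instant at which $\pi_i$ holds is a \textit{meeting} with follower $i$. The communication switching signal of \cite{Xu} turns the channel on exactly at the meetings. We set $t^i_0=0$ and denote the positive meeting times by $t^i_1<t^i_2<\cdots$.

\begin{convention}
\label{conv_feedback}
From time $\tau_i$ on, the follower's own estimate equals $x_i$ and continues to obey (\ref{flow}). Thus
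\begin{equation}
x_i(t)-\xg=e^{-k_i(t-\tau_i)}\big(x_i(\tau_i)-\xg\big),\quad t\ge\tau_i.
\label{inside}
\end{equation}
\end{convention}

This is how the feedback region is treated at the end of the proof of \cite[Theorem 2]{Xu}, and it amounts to $d_i=0$ after $\tau_i$. By (\ref{inside}), the follower never leaves the region. After $\tau_i$, the symbol $\hat x_i$ refers to the leader's copy of the estimate, which obeys (\ref{flow}) and is still reset only at services. Hence $\dot e_i=-k_ie_i$ between these services.

\subsection{Metric Temporal Logic (MTL)}

MTL formulas are built from atomic propositions with Boolean connectives and the until operator. In particular, $\Diamond_{\mathcal I}\psi$ (resp.\ $\Box_{\mathcal I}\psi$) holds at index $j$ if $\psi$ holds at some (resp.\ every) index in $j+\mathcal I$. An omitted interval is $[0,\infty)$.

Consider a \textit{trace} of truth values with indices $0,\dots,H$. Push all negations in a formula $\phi$ down to the atomic propositions, and count every literal at an index beyond $H$ as true. The trace \textit{weakly satisfies} $\phi$ if the result holds at index $0$. This is the recursive definition in \cite{Xu}, unfolded. Truncating a trace can only change literals from false to true, so \textit{weak satisfaction passes to prefixes} \cite{Eisner}.

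\subsection{Problem Statement}

\begin{problem}
Show that the algorithm of \cite{Xu} terminates with the following properties, provided its optimizations are feasible and its error tolerance $\VT>0$ is small enough.\\
\textit{Correctness}: The executed trace weakly satisfies the MTL specification.\\
\textit{Stability}: Each follower's own estimate stays within $\VT$ of its state and tends to $\xg$.\\
\textit{Consensus}: $x_i(t)\to\xg$ as $t\to\infty$ for every $i\in F$.
\label{problem}
\end{problem}

\section{Stability and Consensus Analysis}
\label{sec_analysis}

In this section, we show that a maximum dwell-time condition makes every meeting a service, and that adding a minimum dwell-time condition brings the follower to the feedback region. Define
\[
\Phi_i(u)\triangleq\frac{\bar d_i}{a}(e^{au}-1),\qquad r^i_s\triangleq\norm{x_i(t^i_s)-\xg}.
\]
Let $n_i$ be the largest integer with $\Phi_i(n_i\Ts)\le\VT$. For $r>\VT$, let $m_i(r)$ be the least integer with
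\begin{equation}
re^{-k_im_i(r)\Ts}<r-\VT.
\label{def_m}
\end{equation}
Taking logarithms shows that these are the rounded dwell times of \cite{Xu}. For $r\le\VT$, where the minimum dwell time is undefined, $m_i(r)$ may be any nonnegative integer. The two conditions are as follows.

\smallskip
\noindent(Max) Any $n_i$ consecutive positive sampling instants include a meeting with follower $i$.

\smallskip
\noindent(Min) $t^i_{s+1}-t^i_s\ge\big(m_i(r^i_s)+1\big)\Ts$ for $s\ge1$.

\smallskip
\noindent We omit the index $i$ in proofs that concern one follower.

\begin{lemma}
\label{lem_service}
Let $c\VT\le R-\eta$. As long as (Max) holds, $\norm{e_i}\le\VT$ and every meeting with follower $i$ is a service.
\end{lemma}

\begin{proof}
Suppose $e(t_s)=0$, as is the case for $s=0$. Until the next meeting, (Max) gives $t-t_s\le n\Ts$. For $t\le\tau$, variation of constants in (\ref{error}) yields
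\begin{equation}
\norm{e(t)}\le\int_{t_s}^{t}e^{a(t-u)}\bar d\,du=\Phi(t-t_s)\le\VT.
\label{bound}
\end{equation}
The bound persists after $\tau$, since then $\dot e=-ke$. At the next meeting we therefore have $\norm{y-y_0}\le c\VT+\eta\le R$. That meeting is a service, so $e(t_{s+1})=0$, and the claim follows by induction.
\end{proof}

\begin{lemma}
\label{lem_entry}
Let $c\VT\le\min\{\Rg,R-\eta\}$. If (Max) and (Min) hold for all time, then $\tau_i<\infty$.
\end{lemma}

\begin{proof}
Suppose $\tau=\infty$. Then $cr_s>\Rg$, so $r_s>\VT$ for all $s$. By (\ref{flow}) and Lemma \ref{lem_service}, followed by (Min) and (\ref{def_m}),
\begin{equation}
r_{s+1}-\VT\le r_se^{-k(t_{s+1}-t_s)}<e^{-k\Ts}(r_s-\VT)
\label{contraction}
\end{equation}
for $s\ge1$. Hence $r_s-\VT\to0$. But (Max) and (Min) force $m(r_s)<n$, so (\ref{def_m}) gives $r_s-\VT>\VT e^{-kn\Ts}$ for all $s\ge1$, a contradiction.
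\end{proof}

\section{Controller Synthesis with MTL Specifications}
\label{sec_synthesis}

In this section, we recall the algorithm of \cite{Xu} and prove the main theorem. The specification is $\phi=\phi_1\wedge\phi_2\wedge\phi_{\mathrm p}$, where $\phi_{\mathrm p}$ is any MTL formula on the leader's position and
\begin{equation}
\phi_1=\bigwedge_{i\in F}\Box\Diamond_{[1,n_i]}\pi_i,\quad
\phi_2=\bigwedge_{i\in F}\Box\big(\pi_i\Rightarrow\Box_{[1,m_i]}\neg\pi_i\big).
\label{spec}
\end{equation}

\begin{convention}
\label{conv_window}
The window in $\phi_1$ is $[1,n_i]$, as in (\ref{spec}).
\end{convention}

The window printed in \cite{Xu} is $[0,n_i]$, which allows meetings to be $n_i+1$ samples apart. The proof of \cite[Theorem 4]{Xu} takes them to be at most $n_i$ samples apart, and (\ref{spec}) says exactly that.

Let $N\ge2$ be the horizon. The optimization $\mathrm P(\ell)$ selects a \textit{plan}, that is, leader inputs of least norm within given bounds, subject to the following constraint. The truth values recorded up to index $\ell$, followed by those predicted up to index $\ell+N-1$, must weakly satisfy $\phi$. The predictions are the samples of the leader's dynamics and of (\ref{flow}).

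\begin{algorithm}[t]
\caption{The synthesis procedure of \cite{Xu}.}
\label{alg}
\begin{algorithmic}[1]
\State $\ell\gets0$; $m_i\gets m_i(r^i_0)$ for $i\in F$; solve $\mathrm P(0)$
\While{$\norm{y_i(t[\ell])-C\xg}>\Rg$ for some $i$}
\State $\mathcal W\gets\{i:\pi_i\text{ holds at index }\ell\}$
\State For $i\in\mathcal W$: $\hat x_i\gets x_i$, $m_i\gets m_i(\norm{x_i-\xg})$ \label{line_reset}
\If{$\mathcal W\ne\emptyset$ or the plan ends at index $\ell$}
\State Solve $\mathrm P(\ell)$ and replace the plan
\EndIf
\State Apply the planned input; $\ell\gets\ell+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} spells out the increment of $\ell$ and the renewal of an exhausted plan, which \cite{Xu} leaves implicit (compare \cite{Xu2}). The renewal rule has no effect if $N>\min_in_i$. An updated $m_i$ may be imposed from the current meeting onward or on earlier meetings as well, and the proof covers both choices. Correctness refers to $\phi$ as it stands in the last optimization.

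\begin{theorem}
\label{main}
Consider the observers, controllers and switching signal of Section \ref{sec_observer}, under Conventions \ref{conv_feedback} and \ref{conv_window}. Suppose that every optimization in Algorithm \ref{alg} is feasible and that
\begin{equation}
c\VT\le\min\{\Rg,\,R-\eta\}.
\label{hyp}
\end{equation}
Then the algorithm terminates in finite time, and correctness, stability and consensus hold as in Problem \ref{problem}.
\end{theorem}

The hypothesis of \cite[Theorem 4]{Xu} is
\begin{equation}
c\VT\le\min\{\Rg/2,\,R-\eta\},
\label{hyp_old}
\end{equation}
which implies (\ref{hyp}).

\begin{proof}
The leader is undisturbed, and every reset triggers a new optimization. So the predictions of a plan are exact up to and including the index at which it is replaced or the algorithm stops. On arrival at any index, the executed trace is therefore a prefix of the latest planned trace, and it weakly satisfies the current $\phi$. This gives correctness.

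In particular, $\phi_1$ gives (Max) up to that index. By Lemma \ref{lem_service}, the states needed in Line \ref{line_reset} are thus always available. The value $m_i=m_i(r^i_s)$ set at $t^i_s$ is still in force on arrival at $t^i_{s+1}$, and $\phi_2$ forbids a meeting at the $m_i$ instants after $t^i_s$. This gives (Min).

If the algorithm ran forever, every $\tau_i$ would be finite by Lemma \ref{lem_entry}. By (\ref{inside}), all followers would be in the feedback region from time $\max_i\tau_i$ on, and the loop would end. Hence the algorithm terminates, and at that time every $\tau_i$ has been reached. Stability and consensus now follow from Lemma \ref{lem_service} before $\tau_i$ and from Convention \ref{conv_feedback} afterward.
\end{proof}

\section{Examples and Persistent Disturbances}
\label{sec_examples}

We now examine the roles of the extra sampling period and of the two conventions. All three examples have one scalar follower with
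\[
A=B=C=1,\quad\xg=0,\quad d(t)\equiv\bar d=\VT=1.
\]
We take $\Rg=2$, $R=3$ and $\eta=0$, so that (\ref{hyp_old}) holds. The leader obeys $\dot y_0=u_0$ with $|u_0|\le10$, and $\phi_{\mathrm p}=\top$. The maximum dwell time is $\Phi^{-1}(\VT)=\ln2$. If $x(t_s)=r_s>0$ at a service, then until the next service or time $\tau$,
\begin{equation}
x(t_s+u)=r_se^{-ku}+e^u-1.
\label{scalar}
\end{equation}

\begin{example}[No extra period]
\label{ex_slack}
Let $k=1/2$ and $x(0)=4$, and let services occur at $t_s=s\ln2$. By (\ref{scalar}), $r_{s+1}=r_s/\sqrt2+1$, so $r_s$ decreases strictly to $2+\sqrt2$. The minimum dwell-time condition of \cite{Xu},
\[
t_{s+1}-t_s>\frac1k\ln\frac{r_s}{r_s-\VT},
\]
is here equivalent to $r_s>2+\sqrt2$. Both dwell-time conditions of \cite{Xu} thus hold forever. Yet $x(t)>1+\sqrt2>\Rg$ for all $t$. Hence \cite[Theorems 2 and 3]{Xu} fail as stated, whatever happens inside the feedback region.
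\end{example}

\begin{example}[Without Convention \ref{conv_window}]
Use the window $[0,n]$ in $\phi_1$. Let $k=1$, $\Ts=\ln2$, $N=3$ and $x(0)=y_0(0)=4$. Then $n=m(4)=1$, and $\phi$ requires meetings exactly at the even indices. By (\ref{scalar}), the state returns to $4$ after every two samples, during which the estimate takes the values $4,2,1$. The first optimal plan moves the leader through $4,\frac52,1$, and all later ones keep it at $1$. Every optimization is feasible, and every meeting is a service because $|4-1|\le R$. However, $x=4e^{-u}+e^u-1\ge3>\Rg$, so the algorithm never terminates.
\end{example}

\begin{example}[Without Convention \ref{conv_feedback}]
Suppose the feedback region supplies the exact state but the disturbance persists. Let $k=1$, $\Ts=\frac12\ln2$, $N=2$, $x(0)=2$ and $y_0(0)=0$. Then $n=2$, the zero input is feasible for $\mathrm P(0)$, and the algorithm stops at once. The closed loop is $\dot x=-x+1$, so $x(t)=1+e^{-t}$ does not tend to $\xg$.
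\end{example}

Consensus is the only conclusion of \cite[Theorem 4]{Xu} that a persistent disturbance can destroy. To show this, we replace Convention \ref{conv_feedback} by the following model. The follower's own estimate, which it uses in (\ref{observer}), equals $x_i$ on a closed set $K_i$ of times containing $0$ and the services. On each interval outside $K_i$, it starts from the true state and obeys (\ref{flow}). For instance, $K_i$ may include all times spent in the feedback region. The leader's copy $\hat x_i$ is as before.

\begin{proposition}
In this model, assume Convention \ref{conv_window}, (\ref{hyp_old}) and feasibility of every optimization. Then, for any disturbances with $\norm{d_i}\le\bar d_i$, Algorithm \ref{alg} terminates with $\phi$ weakly satisfied.
\end{proposition}

\begin{proof}
We first recover the bound $\norm{e(t)}\le\Phi(t-t_s)$ for $t\in[t_s,t_{s+1})$, given $e(t_s)=0$. The function $g(u)\triangleq e^{k(u-t)}(x(u)-\xg)$ is absolutely continuous on $[t_s,t]$, and $e(t)=g(t_s)-g(t)$. Almost everywhere on $K\cap[t_s,t]$ we have $\dot x=-k(x-\xg)+d$, so
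\[
\norm{\dot g(u)}\le\bar d\le\Phi'(u-t_s).
\]
On a component $(\alpha,\beta)$ of $(t_s,t)\setminus K$, the follower's own error starts at zero and obeys (\ref{error}). Its left limit at $\beta$, multiplied by $e^{k(\beta-t)}\le1$, equals $g(\alpha)-g(\beta)$. Variation of constants and the convexity of $\Phi$ give
\[
\norm{g(\beta)-g(\alpha)}\le\Phi(\beta-\alpha)\le\int_\alpha^\beta\Phi'(u-t_s)\,du.
\]
Adding these contributions proves the bound. Lemma \ref{lem_service}, correctness, (Max) and (Min) now follow as before.

Suppose the algorithm runs forever. For $s\ge1$ and $0\le u\le t_{s+1}-t_s$,
\[
\norm{x(t_s+u)-\xg}\le h_s(u)\triangleq r_se^{-ku}+\Phi(u).
\]
We use the second inequality of (\ref{contraction}) if $r_s>\VT$, and $t_{s+1}-t_s\ge\Ts$ otherwise, to obtain
\[
r_{s+1}\le h_s(t_{s+1}-t_s)\le\VT+e^{-k\Ts}\max\{r_s-\VT,\VT\}.
\]
Thus $r_s\le2\VT$ for all large $s$. For such $s$, the convex function $h_s$ is at most $2\VT$ at both endpoints, and hence throughout its interval. Since $2c\VT\le\Rg$, every follower eventually stays in the feedback region. The loop then ends, a contradiction.
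\end{proof}

\section{Conclusion}

We proved the synthesis theorem of \cite{Xu}, under the two conventions used in its original proof, from the integral estimate (\ref{bound}) and the contraction (\ref{contraction}). The contraction comes from the extra sampling period in the MTL encoding, and the continuous dwell-time conditions alone do not yield consensus. As in \cite{Xu}, feasibility of the optimizations is a hypothesis. Finding conditions on the leader that guarantee it is a separate problem.

\end{document}
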